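# Shortest Honest Confidence Sets for Nonparametric Regression Utilizing External Moments

Claude

*Autonomous unpublished manuscript*

**Abstract:** An internal sample of size $n$ on a response and $p$ covariates is often accompanied by summary statistics from a larger external sample of the same population that lacks some covariates. We ask how far such summaries can shorten confidence sets for the regression function at a point. Coverage is required in finite samples, given a smoothness bound of order $s$ and a bound on the $a$th absolute moment of the response. Expected length is evaluated at a regular, light-tailed distribution. For external moments up to order $k$, with $k$ even or the response nonnegative, we find the optimal rate and an explicit interval attaining it. With a large enough external sample, a reported moment of order $k$ gives the same rate as an assumed bound of order $2k$. Thus, when $a=2$, external least squares coefficients leave the rate unchanged. The external second moment, a single number, improves it by a power of $n$, and restores the classical rate if and only if $p\le 2s$. For $s=2$, $a<2k$, and finitely many population-level summaries, we also find the exact constant, both for even $k$ with a real response and for $k=1$ with a nonnegative response.

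*Key words and phrases:* Bahadur–Savage phenomenon, data integration, expected length, external summary statistics, lower bound.

## 1. Introduction

Many studies measure a response $Y$ and a $p$-dimensional covariate $U=(X,Z)$ on a modest number $n$ of subjects. They can also consult a census or an earlier study that recorded only $(Y,X)$ and released only summary statistics. The two sources are called internal and external. For finite-dimensional parameters, external information is known to reduce the asymptotic variance (Imbens and Lancaster, 1994; Chatterjee et al., 2016; Berrett, 2024).

Dai and Shao (2024) extend this program to the regression function $\mu(u)=\mathrm E(Y\mid U=u)$. They constrain a kernel regression by external least squares coefficients, give conditions under which the asymptotic mean integrated square error decreases, and report markedly shorter confidence intervals in simulations. Their convergence rate stays the same however large the external sample is. They attribute this to the summary not being a kernel regression and not involving $Z$.

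Their limit theorem does not isolate the contribution of the external data. Their estimator is affine in the external coefficients, with a bounded slope. Substituting the *internal* least squares coefficients therefore changes it by $O_p(n^{-1/2})$ and leaves its limiting distribution intact. Here, we determine how much external summaries can shorten confidence sets, over all procedures. We consider honest sets, whose coverage holds at the given sample sizes throughout a stated model.

The length of honest intervals in regression is well understood under normal errors with known variance (Donoho, 1994; Low, 1997; Cai and Low, 2004). The closest work is Armstrong and Kolesár (2018), who find the smallest expected length at a given regression function, and extend their results asymptotically to unknown error distributions. Finite-sample coverage with unknown errors meets the obstacle of Bahadur and Savage (1956): responses too rare to appear in the sample can still move a mean. For means and linear models, it has been handled by assuming a support or moment bound (Romano and Wolf, 2000; Derumigny et al., 2025; Ramdas and Martinez-Taboada, 2026; Zhu and Duchi, 2026). To our knowledge, the effect of external summaries on the optimal length has not been determined.

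An external moment does more than a moment bound. The internal sample estimates, to order $n^{-1/2}$, the part of $\mathrm E|Y|^k$ that comes from ordinary responses. Subtracting this part from the reported moment bounds the contribution of the responses that were never seen. We prove that this argument gives the optimal rate when $k$ is even or $Y\ge0$, with length evaluated at distributions satisfying (B1)–(B4) below. Unlike the gain in the limit theorem above, this gain cannot be obtained from internal data alone. Both obstacles named by Dai and Shao enter the rate explicitly.

Section 2 presents the interval, the matching lower bound, and, for second-order smoothness and population-level summaries, the exact constant. Section 3 gives examples, and Section 4 discusses limitations. Complete proofs follow in the Supplementary Material.

## 2. Methodology and Theory

### 2.1 A truncated kernel interval

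Let $U$ take values in $\mathbb U=[-1,1]^p$, and let $X$ consist of its first $q<p$ components. The target is $\mu(0)$. Fix $s,L,L_1,M>0$, $a\ge1$, and $\alpha\in(0,1)$. The model $\mathcal P$ contains every distribution $P$ of $(Y,U)$ such that $0$ is in the support of $U$ and

$$
\mathrm E|Y|^a\le M,\qquad |\mu_P(u)-\Pi_P(u)|\le L\|u\|^s\quad\text{on }\mathbb U, \tag{2.1}
$$

for some polynomial $\Pi_P$ of degree less than $s$ with coefficients in $[-L_1,L_1]$. The second condition defines a Taylor class (Sacks and Ylvisaker, 1978). The model $\mathcal P^+$ adds the restriction $Y\ge0$. The design and the conditional error distributions are otherwise unknown.

The internal data are $n$ independent observations from $P$. The external information has one of two forms, for an integer $k\ge0$.

**(E1)** We are given the average of $\psi(Y,X)=\sum_{j=0}^kY^jg_j(X)$ over an independent sample of size $m\ge n$ from $P$, where $m=\infty$ means that $\mathrm E\psi$ is given. The $g_j$ are fixed, continuously differentiable vector functions. The components of $\psi$ and the constant one are linearly independent. If $k\ge1$, then $\theta_0^\top\psi(y,x)\equiv y^k$ for some $\theta_0$.

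**(E2)** We are given the distribution of $X$ and the functions $\mathrm E(Y^j\mid X)$, $j\le k$. In this case, we set $m=\infty$.

The normal equations of a least squares fit with an intercept have the form (E1) with $k=1$, and they determine the coefficients used by Dai and Shao. Adding the residual sum of squares gives $k=2$. The case $k=0$ includes having no external information. Put $r=0$ under (E1) and $r=q$ under (E2).

A confidence set $\mathcal C$ is *honest* if $P\{\mu_P(0)\in\mathcal C\}\ge1-\alpha$ for every $P$ in the model. For a fixed $P_0$ with regression function $\mu_0$, we study

$$
\ell(P_0)=\inf\{\mathrm E_0|\mathcal C|:\mathcal C\text{ is honest}\},
$$

where $|\mathcal C|$ is Lebesgue measure. Define

$$
b_1=n^{-\frac1{2s+p}},\qquad b_2=m^{-\frac{1-1/a}{s+p}},\qquad b_3=\min\Big\{n^{-\frac{1-1/a}{s+p}},\ n^{-\frac{2k-1}{2k(s+p)-r}}\Big\}, \tag{2.2}
$$

and take the bandwidth and truncation level

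$$
b=\max(b_1,b_2,b_3),\qquad T=\min\{n^{1/a},(nb^r)^{1/(2k)}\}. \tag{2.3}
$$

We set $b_2=0$ if $m=\infty$. If $k=0$, the second entry of each minimum is dropped, here and in (2.4). Note that $T\ge1$ and $T/n\le b^{s+p}$, with equality in the latter when $b=b_3$.

Let $B=\{\|U\|_\infty\le b\}$. Let $A$ be the sure event under (E1), and $\{\|X\|_\infty\le b\}$ under (E2). Let $\phi$ be $1_B$ times the vector of the $J$ monomials in $U/b$ of degree less than $s$, with the constant first. Put $\eta=\alpha/(J+7)$ and $L_2=JL_1+Lp^{s/2}$, and define

$$
F=(|Y|1\{|Y|\le T\}+L_2)1_B,\qquad G=|Y|^k1\{|Y|\le T\}1_A,\qquad N=1\{|Y|>T\}1_A .
$$

With a bar denoting an internal average, let

$$
\hat e_F^{\,2}=\frac{2\overline{F^2}}{n\eta}+\frac{(T+L_2)^2}{(n\eta)^2},\qquad \hat e_G^{\,2}=\frac{2\overline{G^2}}{n\eta}+\frac{T^{2k}}{(n\eta)^2}.
$$

The procedure has two steps and uses one external number, the external average $\hat\nu$ of $Y^k1_A$. The first step bounds the contribution of responses beyond $T$ by

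$$
\hat H=\min\Big\{MT^{1-a},\ 2\Big(\frac{2\bar N}{\eta}+\frac1{n\eta^2}\Big)^{1-1/k}(\hat\nu-\bar G+2\hat e_G)_+^{1/k}+\frac{2M^{1/a}}{\eta}b_2^{s+p}\Big\}. \tag{2.4}
$$

The second step is a local polynomial regression of the truncated responses. Let $\hat w$ be the first column of $(\overline{\phi\phi^\top})^{-1}$, and let $\hat\mu=\hat w^\top\overline{\phi Y1\{|Y|\le T\}}$. The interval is

$$
\hat{\mathcal C}=\Big[\hat\mu\pm\|\hat w\|_1\big(\hat e_F+\hat H+Lp^{s/2}b^s\,\overline{1_B}\big)\Big]\cap[-L_1,L_1]. \tag{2.5}
$$

If $\overline{\phi\phi^\top}$ is singular, we take $\hat{\mathcal C}=[-L_1,L_1]$.

### 2.2 Optimal rate

**Theorem 1.** *Suppose that $k$ is even or the model is $\mathcal P^+$. Then $\hat{\mathcal C}$ is honest for all $n$ and $m\ge n$. Assume further that $P_0$ is in the model and satisfies the following conditions:*

*(B1) $U$ has a density $f$ bounded away from zero and infinity on $\mathbb U$.*

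*(B2) $\sup_u\mathrm E_0(|Y|^j\mid U=u)<\infty$ for every $j$.*

*Then $\mathrm E_0\sup_{t\in\hat{\mathcal C}}|t-\mu_0(0)|^2\le Cb^{2s}$, where $C$ does not depend on $n$ or $m$, and the supremum over an empty set is zero.*

The interval does not use the constants in (B1) and (B2). The next result shows that its rate cannot be improved, even by a procedure designed for $P_0$.

**Theorem 2.** *Let the model be $\mathcal P$ or $\mathcal P^+$, and let $k\ge0$. Assume (B1) and the following conditions:*

*(B3) $P_0$ remains in the model when $L$, $L_1$, and $M$ are slightly decreased.*

*(B4) There are a bounded nondegenerate interval $I$ and $c_0>0$ such that $P_0(dy\mid u)\ge c_01_I(y)\,dy$ for all $u$.*

*Then $\ell(P_0)\ge cb^s$ for some $c>0$, all large $n$, and all $m\ge n$. If the model is $\mathcal P$, $k$ is odd, and $m=\infty$, the bound also holds with $b$ computed from $k-1$ in place of $k$.*

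Normal errors with constant variance satisfy (B2) and (B4). Because $\alpha$ is arbitrary, any procedure with expected length $o(b^s)$ at $P_0$ has worst-case coverage tending to zero. Comparing the exponents in (2.2) gives the following result.

**Corollary 1.** *Assume (B1)–(B4), and that $k$ is even or the model is $\mathcal P^+$. Then $\ell(P_0)\asymp b^s$. This is the classical rate $n^{-s/(2s+p)}$ if and only if $b_2=O(b_1)$ and*

$$
a\ge2+p/s\qquad\text{or}\qquad p-r\le2s(k-1).
$$

Under (E1), $b_3$ depends on $a$ and $k$ only through $\max(a,2k)$. This is the sense in which a reported moment of order $k$ is worth an assumed bound of order $2k$. For $s=2$, the threshold without external information is $2+p/2$, the same exponent as in condition (A1) of Dai and Shao (2024).

### 2.3 Exact constant

Now take $s=2$ and (E1) with $m=\infty$. Write

$$
f_0=f(0),\qquad \sigma^2=\mathrm{Var}_0(Y\mid U=0),\qquad \Omega_\pm=LI_p\pm\tfrac12\nabla^2\mu_0(0).
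$$

Both matrices are positive definite under (B3). The form of the summary enters only through

$$
\tau^2=\min\big\{\mathrm{Var}_0(\theta^\top\psi):\ \theta^\top g_k(0)=1,\ \ \theta^\top g_k(x)\ge0\text{ for all }x\in[-1,1]^q\big\}. \tag{2.6}
$$

For $h\ne0$ and $0\le c\le|h|$, let

$$
D_h(u)=(|h|-u^\top\Omega_{\mathrm{sign}(h)}u)_+,\qquad v_h(c)=\frac{f_0^{1/2}}{\sigma}\|\min(D_h,c)\|_2,\qquad H_h(c)=f_0\int(D_h-c)_+ ,
$$

where the norm and the integral are over $\mathbb R^p$. With $\Phi$ the standard normal distribution function and $0^0=1$, define

$$
\Psi(v,H)=\min\Big\{\sqrt{v^2+t^2}+\Phi^{-1}(\alpha e^\lambda):\ t\ge0,\ \ 0\le\lambda<\log(1/\alpha),\ \ \lambda^{1-1/k}(\tau t)^{1/k}\ge H\Big\}.
$$

Let $d(h)$ be the value of $\Psi\{v_h(c),H_h(c)\}$ at $c=|h|$ if $p<4(k-1)$, its value at $c=0$ if $p>4(k-1)$, and its minimum over $c$ if $p=4(k-1)$.

To interpret these quantities, note that $D_h$ is the rescaled smallest change of $\mu_0$ that moves $\mu_0(0)$ by $hb^2$. Its part below $c$ is produced by ordinary responses and has signal-to-noise ratio $v$. Its part above $c$ is produced by extreme responses. Their expected number in the internal sample is $\lambda$, and they create a standardized gap $t$ between the internal and external moments.

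**Theorem 3.** *Let $s=2$ and $a<2k$, and assume (E1) with $m=\infty$. Suppose that either $k$ is even and the model is $\mathcal P$, or $k=1$ and the model is $\mathcal P^+$. Assume (B1)–(B4), that $f$ and $\mathrm{Var}_0(Y\mid U=\cdot)$ are continuous at zero, and that $\mu_0$ is twice differentiable at zero. Then*

$$
\lim_{n\to\infty}\frac{\ell(P_0)}{b^2}=\int\Phi\{-d(h)\}\,dh,
$$

*where the integral is over $\mathbb R$ for $\mathcal P$, and over $(0,\infty)$ for $\mathcal P^+$.*

Away from the critical dimension, the integral simplifies. Let $W\sim N(0,1)$, $z_\alpha=\Phi^{-1}(1-\alpha)$, $\gamma_\pm=f_0\,\mathrm{vol}\{u:u^\top\Omega_\pm u\le1\}$, and

$$
\Gamma(w)=\max_{0\le t\le w+z_\alpha}t^{1/k}\big[\log\{\Phi(w-t)/\alpha\}\big]^{1-1/k},
$$

with $\Gamma(w)=0$ if $w+z_\alpha<0$.

**Corollary 2.** *Assume the conditions of Theorem 3. If $p<4(k-1)$, then*

$$
\ell(P_0)\sim n^{-\frac2{p+4}}\sum_\pm\mathrm E\Big[\Big\{\frac{(p+2)(p+4)\sigma^2(W+z_\alpha)_+^2}{8\gamma_\pm}\Big\}^{\frac2{p+4}}\Big]. \tag{2.7}
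$$

*If $p>4(k-1)$, then*

$$
\ell(P_0)\sim n^{-\frac{2k-1}{k(p+2)}}\sum_\pm\mathrm E\Big[\Big\{\frac{(p+2)\tau^{1/k}\Gamma(W)}{2\gamma_\pm}\Big\}^{\frac2{p+2}}\Big], \tag{2.8}
$$

*where only the term with $\gamma_+$ is present for $\mathcal P^+$.*

Formula (2.7) has the form obtained for normal errors with known variance by Armstrong and Kolesár (2018, Section 3.4), and does not involve $\psi$. Thus, for $p\le3$, the population second moment removes the whole first-order cost of the unknown tails, and further summaries of type (E1) with $k=2$ add nothing. Formula (2.8) does not involve the local variance $\sigma^2$. It depends instead on how precisely the internal sample can be compared with the external summary.

## 3. Examples

Conditions (B1)–(B4) are assumed throughout this section.

**Example 1** (Least squares coefficients and the second moment)**.** Let $a=s=2$. Without external information, $\ell(P_0)\asymp n^{-1/(p+2)}$. With the external normal equations, the rate is the same for every $m$. With the external average of $Y^2$,

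$$
\ell(P_0)\asymp n^{-2/(p+4)}+n^{-3/(2p+4)}+m^{-1/(p+2)}.
$$

For $p=2$, the dimension in the simulations of Dai and Shao, this one number improves the rate from $n^{-1/4}$ to $n^{-1/3}$ once $m\ge n^{4/3}$.

**Example 2** (Census information)**.** Let $a=1$ and $m=\infty$. Then $\ell(P_0)\asymp n^{-\beta}$, with $\beta$ given in Table 1.

Table 1: Optimal exponents under a first-moment bound

| External information | Model | $\beta$ |
|---|---|---|
| None | either | $0$ |
| Normal equations, or (E2) with $k=1$ | $\mathcal P$ | $0$ |
| $\mathrm E(Y)$, or normal equations | $\mathcal P^+$ | $s/(2s+2p)$ |
| (E2) with $k=1$ | $\mathcal P^+$ | $s/(2s+2p-q)$ |
| $\mathrm E(Y^2)$ | either | $\min\{s/(2s+p),\ 3s/(4s+4p)\}$ |
| (E2) with $k=2$ | either | $\min\{s/(2s+p),\ 3s/(4s+4p-q)\}$ |

The third and fourth rows quantify the two obstacles named by Dai and Shao. With a parametric summary, every covariate counts twice in the exponent. With the entire external regression function, only the $p-q$ omitted covariates count twice.

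**Example 3** (Choice of the working model)**.** Take $k=q=1$ in Theorem 3. Suppose that $X$ is uniform, $\mathrm E_0(Y\mid X)$ is linear, and $\mathrm{Var}_0(Y\mid X)=\sigma_X^2$ is constant. Consider the normal equations of the working models with regressors $1$, $(1,X)$, and $(1,X,X^2)$. By (2.6), $\tau^2$ equals $\mathrm{Var}_0(Y)$, $\sigma_X^2$, and $8\sigma_X^2/15$, respectively. The last value is attained with $\theta^\top g_1(x)=1-x^2$. By (2.8), the optimal length is proportional to $(\tau^2)^{1/(p+2)}$. Hence, the quadratic term shortens the optimal set even though its regression coefficient is zero.

## 4. Discussion

Our results concern honest inference, with length evaluated at a light-tailed distribution. They do not assert a faster rate of point estimation, and do not conflict with the pointwise asymptotic normality proved by Dai and Shao. They suggest that external studies should report the second moment of the response along with their coefficients.

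Several limitations remain. The interval (2.5) relies on Chebyshev's inequality, so its constants are conservative. The sets attaining the constant in Theorem 3 are honest over the whole model, but they are tuned to $P_0$ and need not be intervals. That constant is therefore a sharp benchmark, and we do not claim that one procedure attains it at every $P_0$. For a real response, odd $k$, finite $m$, and $a<2k$, we give only a lower bound. Heterogeneous populations are not considered.

## Supplementary Material

We write $\lesssim$ for an inequality up to a constant not depending on $n$, $m$, or $\varepsilon$.

### S1. Proof of Theorem 1

If $0\le\xi\le c$, Chebyshev's inequality gives $\mathrm E\xi-\bar\xi\le\{c\,\mathrm E\xi/(n\eta)\}^{1/2}$ with probability at least $1-\eta$. On this event,

$$
\mathrm E\xi\le2\bar\xi+c/(n\eta). \tag{S.1}
$$

*Coverage.* Let $\xi=\phi\{Y1(|Y|\le T)-\mu_P(U)\}$ and $H=\mathrm E(|Y|N)$. Because local polynomial regression reproduces $\Pi_P$,

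$$
|\hat\mu-\mu_P(0)|\le\|\hat w\|_1\big(\|\bar\xi\|_\infty+Lp^{s/2}b^s\,\overline{1_B}\big). \tag{S.2}
$$

Each component satisfies $|\xi_j|\le F$ and, since $B\subset A$, $|\mathrm E\xi_j|\le H$. Apply (S.1) to $F^2$ and Chebyshev's inequality to each $\xi_j$. This gives $\|\bar\xi\|_\infty\le\hat e_F+H$ with probability at least $1-(J+1)\eta$. It remains to show that $H\le\hat H$ with probability at least $1-6\eta$.

The bound $H\le MT^{1-a}$ always holds. Let $k\ge1$, and let a tilde denote an external average, which is an expectation if $m=\infty$. By (S.1) for $G^2$ and Chebyshev's inequality in both samples, $|\tilde G-\bar G|\le2\hat e_G$ except with probability $3\eta$. By (S.1) and Markov's inequality, $\tilde N\le2\bar N/\eta+1/(n\eta^2)$ except with probability $2\eta$. Since $Y^k=|Y|^k$, Hölder's inequality gives

$$
\widetilde{|Y|N}\le\tilde N^{1-1/k}(\hat\nu-\tilde G)^{1/k}.
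$$

This suffices if $m=\infty$. Otherwise, put $t=(Mm)^{1/a}$, so that $\mathrm E(|Y|-t)_+\le t/m$. Applying (S.1) to $\min(|Y|N,t)$ in the external sample gives $H\le2\widetilde{|Y|N}+2t/(m\eta)$ except with probability $\eta$. As $t/m=M^{1/a}b_2^{s+p}$, coverage follows.

*Length.* Let $\|\cdot\|_*$ denote the $L^2$ norm under $P_0$. Since $(b^p/n)^{1/2}$ and $T/n$ are at most $b^{s+p}$,

$$
\|\hat e_F\|_*+\|\bar\xi-\mathrm E_0\xi\|_*+b^s\|\overline{1_B}\|_*\lesssim b^{s+p}.
$$

If $T=n^{1/a}$, both $H$ and $\hat H$ are at most $MT/n$. Otherwise, $T^{2k}=nb^r$. From $\mathrm E_0(|Y|^{2k}1_A)\lesssim b^r$, we obtain

$$
\mathrm E_0N\lesssim1/n,\qquad H\lesssim T/n,\qquad \mathrm E_0(|Y|^kN)\lesssim(b^r/n)^{1/2}.
$$

Hence, $\|\bar N\|_*\lesssim1/n$ and $\|\hat\nu-\bar G\|_*+\|\hat e_G\|_*\lesssim(b^r/n)^{1/2}$. By Hölder's inequality,

$$
\|\hat H\|_*\lesssim n^{-1+1/k}(b^r/n)^{1/(2k)}+b_2^{s+p}=T/n+b_2^{s+p}\lesssim b^{s+p}.
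$$

The smallest eigenvalue of $\mathrm E_0\phi\phi^\top$ is of order $b^p$, and the entries of $\overline{\phi\phi^\top}$ have variance $O(b^p/n)$. Thus, $\|\hat w\|_1\lesssim b^{-p}$ outside an event of probability $O\{1/(nb^p)\}=O(b^{2s})$. On that event, use $\hat{\mathcal C}\subset[-L_1,L_1]$. Outside it, use (2.5) and (S.2). ∎

### S2. Proof of Theorem 2

We use the identity $\mathrm E_0|\mathcal C|=\int P_0(t\in\mathcal C)\,dt$ of Pratt (1961). Suppose that, for each $\varepsilon\in(0,\varepsilon_0]$, the model contains a $P_1$ with $\mu_1(0)=\mu_0(0)+\varepsilon b^s$ such that the distributions of all available data under $P_0$ and $P_1$ are within $(1-\alpha)/2$ in total variation. Then $\ell(P_0)\ge(1-\alpha)\varepsilon_0b^s/2$. We construct such distributions for a small fixed $\varepsilon_0$. Unmarked expectations are under $P_0$.

Let $\kappa$ be smooth and supported in $\mathbb U$, with $0\le\kappa\le1$ and $\kappa=1$ on $\mathbb U/2$. Put $D(u)=\varepsilon b^s\kappa(u/b)$, so that $|D(u)-D(0)|\le2^s\varepsilon\|u\|^s$. Let $\rho$ be a smooth density on $[-1,1]^{p-q}$ that vanishes for $\|z\|_\infty\le1/2$. For a function $\lambda$ on $\mathbb U$, define

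$$
\lambda^\dagger(x,z)=\frac{\rho(z)}{f(x,z)}\int\lambda(x,z')f(x,z')\,dz'.
$$

Then $\mathrm E(\lambda^\dagger\mid X)=\mathrm E(\lambda\mid X)$ and $0\le D^\dagger\lesssim\varepsilon b^{s+p-q}1\{\|x\|_\infty\le b\}$.

Let $Q_j$ be signed measures on $I$ with polynomial densities such that $\int y^iQ_j(dy)=1\{i=j\}$ for $0\le i,j\le\max(k,1)$. Each $P_1$ below keeps the distribution of $U$. It adds to $P_0(dy\mid u)$ nonnegative atoms and a combination $\sum_jc_j(u)Q_j$, with total added mass zero and $\sup|c_j|\lesssim\varepsilon$. By (B4), $P_1$ is a probability distribution for small $\varepsilon$, and its squared Hellinger distance from $P_0$ satisfies

$$
\mathrm{Hel}^2(P_0,P_1)\lesssim(\text{total mass of the atoms})+\sum_j\mathrm Ec_j^2(U). \tag{S.3}
$$

In every case, $\mu_1-\mu_0-D$ is $O(\varepsilon)$ and vanishes for $\|z\|_\infty\le1/2$, and the $a$th moment increases by $O(\varepsilon)$. By (B3), $P_1$ is in the model, with $\Pi_{P_1}=\Pi_{P_0}+\varepsilon b^s$.

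*Case 1: $b=b_1$.* Add $(D-D^\dagger)Q_1$. The distribution of $(Y,X)$ is unchanged, and (S.3) is $O(\varepsilon^2b^{2s+p})=O(\varepsilon^2/n)$.

*Case 2: $b=b_2$.* Put $T_m=m^{1/a}$ and add $(D/T_m)(\delta_{T_m}-Q_0)$, where $\delta_t$ is the point mass at $t$. The atoms have total mass $O(\varepsilon/m)$, and (S.3) is $O(\varepsilon/m)$. The $n+m\le2m$ observations are therefore within $O(\varepsilon^{1/2})$ in total variation, even if every external record is released.

*Case 3: $b=b_3$.* Let $\lambda=D/T$, so that $\mathrm E\lambda\lesssim\varepsilon/n$. Under (E2), put $\lambda^\sharp=\lambda^\dagger$. Under (E1), let $g$ be a basis of the span of the components of $g_1,\dots,g_k$, and put

$$
\lambda^\sharp(x,z)=\rho(z)g(x)^\top[\mathrm E\{\rho(Z)g(X)g(X)^\top\}]^{-1}\mathrm E\{\lambda(U)g(X)\}.
$$

In both cases, $|\lambda^\sharp|\lesssim\varepsilon1_A/(nb^r)$. Add

$$
\lambda(\delta_T-Q_0)-\lambda^\sharp\sum_{j=1}^kT^jQ_j, \tag{S.4}
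$$

where the sum is empty if $k=0$. The $j$th conditional moment given $U$ changes by $T^j(\lambda-\lambda^\sharp)$, so the population-level external information is unchanged. We have $T^a\mathrm E\lambda\lesssim\varepsilon$ and, for $k\ge1$, $T^k|\lambda^\sharp|\lesssim\varepsilon(nb^r)^{-1/2}1_A$. Thus, (S.3) is $O(\varepsilon/n)$. This settles the cases $m=\infty$ and $k=0$.

For finite $m$ and $k\ge1$, we must also compare the distributions of the external sum of $\psi$. Let $P^*$ make $Y$ uniform on $I$ and independent of $U\sim f$. For a fixed $\vartheta\in(0,1)$ and small $\varepsilon$, we can write $P_i=\vartheta P^*+(1-\vartheta)P_i'$, $i=0,1$, with probability distributions $P_i'$. Generate the two external samples with the same $m^*\sim\mathrm{Bin}(m,\vartheta)$ draws from $P^*$, and couple each remaining pair maximally. Let $\Delta$ be the difference of the two sums. Its terms are independent with mean zero, so

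$$
\mathrm E\|\Delta\|^2\lesssim m\int\|\psi\|^2\,d|P_1-P_0|\lesssim m\big(T^{2k}\mathrm E\lambda+T^k\mathrm E|\lambda^\sharp|\big)\lesssim\varepsilon m .
$$

We use the following theorem of Prokhorov (1952); see Bally and Caramellino (2016) for the vector case. Standardized sums of i.i.d. vectors with finite nonsingular covariance converge in total variation to the normal distribution, provided that some finite sum has a nonzero absolutely continuous component.

This condition holds for $\psi$ under $P^*$, by an argument of Bhattacharya and Ghosh (1978). By linear independence, the partial derivatives of $\psi$ at interior points of $I\times[-1,1]^q$ span the whole space. Hence, the sum of finitely many copies of $\psi$ is a continuously differentiable map with full rank on an open set.

Now condition on $m^*$ and on the remaining pairs. The common sum is within $o(1)$ in total variation of a normal vector whose covariance is of order $m^*$. A shift by $\Delta$ changes that normal distribution by $O(\|\Delta\|/\sqrt{m^*})$. Since $m^*\ge\vartheta m/2$ with probability tending to one, the two external summaries are within $O(\varepsilon^{1/2})+o(1)$ in total variation, uniformly in $m\ge n$. Independence of the internal and external samples completes Case 3.

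*Odd $k$, model $\mathcal P$, and $m=\infty$.* Compute $b$ and $T$ from $k-1$. Case 1 is unchanged. In Case 3, replace (S.4) by

$$
\lambda(\delta_T-Q_0)+\lambda^\dagger(\delta_{-T}-Q_0)-2\lambda^\sharp\sum_{2\le j<k,\ j\text{ even}}T^jQ_j .
$$

For $1\le j\le k$, the $j$th conditional moment changes by $T^j(\lambda-\lambda^\dagger)$ if $j$ is odd, and by $T^j(\lambda+\lambda^\dagger-2\lambda^\sharp)$ if $j$ is even. Neither change affects the external information. Since $\mathrm E\lambda^\dagger=\mathrm E\lambda$, the other bounds remain valid. ∎

### S3. Proof of Theorem 3

Let $\iota_1=1\{p\le4(k-1)\}$ and $\iota_2=1\{p\ge4(k-1)\}$. By (2.2),

$$
(nb^{p+4})^{-1/2}\to\iota_1,\qquad n^{-1+1/(2k)}b^{-p-2}\to\iota_2 . \tag{S.5}
$$

Write $R_0=\mu_0-\Pi_{P_0}$ and $\Sigma=\mathrm{Var}_0(\psi)$. By (B4), $\Sigma$ is nonsingular and $\sigma,\tau>0$. In Steps 1–3, we fix $h>0$ and drop it from the notation. For even $k$, negative $h$ is handled by replacing $Y$ with $-Y$.

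**Step 1: A convexity argument.** The function $x\mapsto\Phi^{-1}(e^x)$ is convex, being the inverse of the increasing concave function $\log\Phi$. The constraint defining $\Psi$ is also convex. Hence, $\Psi$ is finite and jointly convex in $(v,H,\log\alpha)\in\mathbb R^2\times(-\infty,0)$, and so is locally Lipschitz. It is nondecreasing in $|v|$ and $H$. It follows that $d(h)$ is continuous in $\alpha$ and nondecreasing in $|h|$ on each half-line.

We claim that there are an even function $K$, with $0\le K\le1$ and $\{K>0\}=\{D>0\}$, and a unit vector $e=(e_1,e_2)$ with the following property. If $v\in\mathbb R$, $t\ge0$, and $0\le\lambda<\log(1/\alpha)$ satisfy

$$
\iota_1\sigma f_0^{1/2}\|K\|_2\,v+\iota_2\lambda^{1-1/k}(\tau t)^{1/k}\ge f_0\int KD, \tag{S.6}
$$

then

$$
e_1v+e_2t+\Phi^{-1}(\alpha e^\lambda)\ge d. \tag{S.7}
$$

If $\iota_2=0$, take $K=D/h$ and $e=(1,0)$. If $\iota_1=0$, take $K=1\{D>0\}$ and $e=(0,1)$. In both cases, the claim follows from the definition of $d$.

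In the critical case, put $K_c=\min(D,c)/c$ and $K_0=1\{D>0\}$. The derivatives in $c$ of $v(c)^2$ and $H(c)$ are $2cf_0\sigma^{-2}\mathrm{vol}\{D>c\}$ and $-f_0\mathrm{vol}\{D>c\}$. Thus, the curve $(v(c),H(c))$, parametrized by $v$, is continuously differentiable up to its endpoints, which lie on the two axes. Its tangent line at $c$ is

$$
\sigma f_0^{1/2}\|K_c\|_2\,v+H=f_0\int K_cD .
$$

Let $c$ minimize $\Psi$ along the curve, and take $K=K_c$. At this point, $\Psi$ has a nonnegative derivative in each tangent direction that stays in the nonnegative quadrant. By convexity, $\Psi\ge d$ on the part of the tangent line in that quadrant. By monotonicity, $\Psi\ge d$ at every point with $H\ge0$ on or above the line.

Therefore, $\sqrt{v^2+t^2}+\Phi^{-1}(\alpha e^\lambda)$ has minimum $d$ on the convex set (S.6). A minimizer has $(v^*,t^*)\ne0$. Let $e$ be the unit vector in that direction. The first-order condition for the norm term, together with convexity of the other term, gives (S.7).

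**Step 2: Lower bound.** We show that every sequence of honest sets satisfies

$$
\limsup_{n\to\infty}P_0\{\mu_0(0)+hb^2\notin\mathcal C\}\le\Phi(d). \tag{S.8}
$$

Pratt's identity and Fatou's lemma then give the lower bound in the theorem.

Consider the vectors $c_\omega=g_k(0)+\mathrm E_0\{\omega(U)g_k(X)\}$, where $\omega\ge0$ is bounded and vanishes near zero. The closure of this convex set contains $g_k(0)+tg_k(x)$ for all $x$ and all $t\ge0$. It excludes zero, because $\theta_0^\top c_\omega\ge1$. Let $c_*$ minimize $c^\top\Sigma^{-1}c$ on the closure. Then $\theta=\Sigma^{-1}c_*/(c_*^\top\Sigma^{-1}c_*)$ has inner product at least one with every point of the closure. Hence, $\theta^\top g_k\ge0$ and $\theta^\top g_k(0)\ge1$, so that $\tau^2\le\theta^\top\Sigma\theta$. We conclude that

$$
\inf_\omega c_\omega^\top\Sigma^{-1}c_\omega\le\tau^{-2}. \tag{S.9}
$$

There is also a bounded vector function $\chi(y,u)$, vanishing for $u$ near zero, such that $\mathrm E_0\chi=0$, $\mathrm E_0\psi\chi^\top$ is the identity, and $\mathrm E_0\chi\chi^\top$ is arbitrarily close to $\Sigma^{-1}$. To obtain it, approximate the dual basis of $(1,\psi)$ in $L^2(P_0)$ by bounded functions vanishing near $u=0$. Then restore duality by multiplying by a matrix close to the identity.

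Take $c$ as in the definition of $d$, and write $v=v(c)$ and $H=H(c)$. Define

$$
D_n(u)=\{hb^2-L\|u\|^2-R_0(u)\}_+,\qquad D_n'=\min(D_n,cb^2).
$$

By (B3), $D_n\le hb^2$, and its support has radius $O(b)$. Moreover, $b^{-2}D_n(b\,\cdot)\to D$ uniformly.

If $H>0$, choose $\lambda>0$ and $t$, with $\lambda^{1-1/k}(\tau t)^{1/k}=H$, that nearly attain $\Psi(v,H)$. Put

$$
T_1=\frac H\lambda n^{1/(2k)},\qquad T_2=T_1\log n,\qquad \lambda_1=\frac{D_n-D_n'}{T_1-\mu_0},\qquad \lambda_2=\frac{\tau t\,\omega}{\sqrt n\,T_2^k}.
$$

In this case $\iota_2=1$, so $n\mathrm E_0\lambda_1\to\lambda$, $\sqrt nT_1^k\mathrm E_0\lambda_1\to\tau t$, and $n\mathrm E_0\lambda_2\to0$. If $H=0$, set $\lambda$, $t$, $\lambda_1$, and $\lambda_2$ to zero.

Truncate $Y-\mu_0(U)$ at $\pm\log n$, center it given $U$, and divide by its conditional covariance with $Y$. The result $\varphi_n=O(\log n)$ satisfies $\mathrm E_0(\varphi_n\mid U)=0$ and $\mathrm E_0(Y\varphi_n\mid U)=1$. Also, $\mathrm E_0(\varphi_n^2\mid U)\to\sigma^{-2}$ uniformly on the support of $D_n$. Define

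$$
dP_n=(1+\Delta_n)\,dP_0+\{\lambda_1(u)\delta_{T_1}(dy)+\lambda_2(u)\delta_{T_2}(dy)\}f(u)\,du,
$$

$$
\Delta_n=D_n'\varphi_n-\lambda_1-\lambda_2-n^{-1/2}\beta_n^\top\chi,
$$

where

$$
\beta_n=\sqrt n\,\mathrm E_0\Big[D_n'\varphi_n\psi+\sum_{j=1}^2\lambda_j\{\psi(T_j,X)-\psi(Y,X)\}\Big].
$$

This choice makes $\mathrm E_{P_n}\psi=\mathrm E_0\psi$. The first term of $\beta_n$ vanishes if $c=0$, and is $O(\sqrt nb^{p+2})=O(b^{p/2})$ otherwise. Thus, $\beta_n\to\tau tc_\omega$. It follows that $\sup|\Delta_n|\to0$, and $P_n$ is a probability distribution for large $n$.

Take $\Pi_{P_n}=\Pi_{P_0}+hb^2$. On a fixed neighborhood of zero, $\mu_{P_n}=\mu_0+D_n$, so

$$
\mu_{P_n}-\Pi_{P_n}=\max(-L\|u\|^2,\ R_0-hb^2).
$$

Elsewhere, $\mu_{P_n}-\mu_0\to0$ uniformly. Since $a<2k$, the $a$th absolute moment converges to that of $P_0$. By (B3), $P_n$ is in the model for large $n$, and $\mu_{P_n}(0)=\mu_0(0)+hb^2$.

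Let $\Lambda_n=\prod_i\{1+\Delta_n(Y_i,U_i)\}$. We have $n\mathrm E_0\Delta_n\to-\lambda$ and

$$
n\mathrm E_0\Delta_n^2\to\varsigma^2=v^2+\tau^2t^2\,c_\omega^\top(\mathrm E_0\chi\chi^\top)c_\omega>0 .
$$

By a Taylor expansion and the Lindeberg theorem, $\Lambda_n$ converges in distribution under $P_0$ to $\Lambda(W)=\exp(-\lambda-\varsigma^2/2+\varsigma W)$.

Let $\mathcal E$ be the event in (S.8). The external summary is the same under $P_n$ and $P_0$, so honesty gives $\mathrm E_0(\Lambda_n1_{\mathcal E})\le\alpha$. Put $w=\varsigma+\Phi^{-1}(\alpha e^\lambda)$, so that $\mathrm E\{\Lambda(W)1(W\le w)\}=\alpha$. Then

$$
P_0(\mathcal E)\le\frac{\alpha}{\Lambda(w)}+\mathrm E_0\Big\{1-\frac{\Lambda_n}{\Lambda(w)}\Big\}_+\to\Phi(w).
$$

By (S.9), we can choose $\omega$, $\chi$, and $(\lambda,t)$ so that $w$ exceeds $d$ by at most an arbitrarily small amount. This proves (S.8).

**Step 3: Matching tests.** Let $\mathcal H_n$ be the set of $P$ in the model with $\mathrm E_P\psi=\mathrm E_0\psi$ and $\mu_P(0)\ge\mu_0(0)+hb^2$. For $\varepsilon>0$, we construct events $\mathcal R_n$ such that

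$$
\liminf_nP_0(\mathcal R_n)\ge\Phi(d)-\varepsilon,\qquad \limsup_n\sup_{P\in\mathcal H_n}P(\mathcal R_n)\le\alpha. \tag{S.10}
$$

Let $T_0=n^\zeta$, with $\zeta>0$ so small that $T_0^{2k}=o(nb^p)$. Let $\theta_*$ attain (2.6), and put

$$
\xi=(\theta_*+\theta_0/\log n)^\top(\psi-\mathrm E_0\psi).
$$

When $|Y|>T_0$, the added term $|Y|^k/\log n$ dominates all lower powers of $Y$. Hence, for large $n$,

$$
\xi\ge|Y|^k\,\theta_*^\top g_k(X)\ge0\qquad\text{on }\{|Y|>T_0\}. \tag{S.11}
$$

With $K$ and $e$ from Step 1, define

$$
K_n(u)=\frac{f_0K(u/b)}{b^pf(u)},\qquad V=\Big(\frac{b^{p/2}K_n(U)\{Y-\mu_0(U)\}}{\sigma f_0^{1/2}\|K\|_2},\ -\frac\xi\tau\Big)^\top,\qquad S=\sqrt n\,\bar V .
$$

Let $\mathcal R_n$ be the event that all of the following hold:

(i) $\max_i|Y_i|\le T_0$;

(ii) $\|S\|\le C_0$ and $e^\top S\le d$;

(iii) $\overline{VV^\top}$ is within $\varepsilon_n$ of the identity;

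(iv) the averages of $K_n(U)$, $b^{-2}K_n(U)U$, and $K_n(U)[h-b^{-2}\{L\|U\|^2+R_0(U)\}]$ are within $\varepsilon_n$ of $f_0\int K$, $0$, and $f_0\int KD$, respectively.

Under $P_0$, $V$ has mean zero, covariance tending to the identity, and $\mathrm E_0\|V\|^4=O(b^{-p})=o(n)$. Hence, $S$ is asymptotically standard normal. The averages in (iv) have the stated limiting means, the second because $K$ is even. Their variances are $O\{1/(nb^{p+2})\}\to0$. Condition (i) has probability tending to one by (B2). The first part of (S.10) follows if $C_0$ is large and $\varepsilon_n\to0$ slowly enough.

For the second part, it suffices to consider $P_n\in\mathcal H_n$ along a subsequence on which $P_n(\mathcal R_n)\ge\alpha$ and these probabilities converge. We use the following fact. Suppose that a nonnegative variable is bounded by $o(n)$, and that its average is within $o(1)$ of a constant with probability bounded away from zero. Then its mean tends to that constant. This follows from Chebyshev's inequality, because the variance of the average is $o(1)$ times the mean.

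By this fact, $\mathrm E_{P_n}K_n$ is bounded. The three variables in (iv) then have second moments $O(b^{-p-2})=o(n)$, so their $P_n$-means converge to the values stated there. The slopes of $\Pi_{P_n}$ are bounded. Thus, (2.1) and the definition of $\mathcal H_n$ give

$$
\liminf_nb^{-2}\mathrm E_{P_n}[K_n(U)\{Y-\mu_0(U)\}]\ge f_0\int KD. \tag{S.12}
$$

Let $\pi_n=P_n(|Y|>T_0)$. By (i), $n\pi_n\le\log(1/\alpha)$. Given (i), the observations are i.i.d. from $P_n(\cdot\mid|Y|\le T_0)$. Write $\mathrm E'$ for expectation under this distribution, under which $\|V\|^2\lesssim T_0^{2k}b^{-p}=o(n)$. By (iii) and the same fact, applied to squared linear combinations of $V$, $\mathrm E'VV^\top$ tends to the identity. By (ii) and Chebyshev's inequality, $\sqrt n\,\mathrm E'V$ is bounded.

Along a further subsequence, $n\pi_n\to\lambda$ and $\sqrt n\,\mathrm E'V\to(v,t)^\top$. The Lindeberg theorem gives

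$$
\lim_nP_n(\mathcal R_n)\le e^{-\lambda}\Phi(d-e_1v-e_2t). \tag{S.13}
$$

Because $\mathrm E_{P_n}\xi=0$, we have $\sqrt n\,\mathrm E_{P_n}(\xi1\{|Y|>T_0\})\to\tau t$. In particular, $t\ge0$ by (S.11).

Now split the expectation in (S.12) at $|Y|=T_0$. By (S.5), the part with $|Y|\le T_0$ tends to $\iota_1\sigma f_0^{1/2}\|K\|_2v$. On the support of $K_n$, we have $K_n\le\{1+o(1)\}b^{-p}$ and $\theta_*^\top g_k(X)\to1$ uniformly. By Hölder's inequality and (S.11), the other part is at most

$$
\{1+o(1)\}\,b^{-p-2}\pi_n^{1-1/k}\big[\mathrm E_{P_n}(\xi1\{|Y|>T_0\})\big]^{1/k}\to\iota_2\lambda^{1-1/k}(\tau t)^{1/k}.
$$

Thus, (S.6) holds. If $\lambda<\log(1/\alpha)$, then (S.7) shows that (S.13) is at most $\alpha$. If $\lambda=\log(1/\alpha)$, this is immediate. This proves (S.10).

It remains to treat $h<0$ for $\mathcal P^+$ and $k=1$, where $\mathcal H_n$ requires $\mu_P(0)\le\mu_0(0)+hb^2$. Take $K=1\{D_h>0\}$, drop the requirement $e^\top S\le d$, and replace $h$ and $R_0$ by $|h|$ and $-R_0$ in (iv). If $P_n(\mathcal R_n)\ge\alpha$ along a subsequence, then (S.12) holds with $\mu_0(U)-Y$ in place of $Y-\mu_0(U)$. However, the part with $Y\le T_0$ tends to zero because $\iota_1=0$, and the other part is nonpositive. This contradiction proves (S.10) with $d=\infty$.

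**Step 4: Inverting the tests.** Fix $\alpha'<\alpha$, a mesh $\delta>0$, and an integer $J_0$. Start from the interval (2.5) with error probability $(\alpha-\alpha')/2$. If the reported summary equals $\mathrm E_0\psi$, apply the tests of Step 3 at level $\alpha'$ for $h=\pm\delta,\dots,\pm J_0\delta$. When the event for $h>0$ occurs, delete the cell $\mu_0(0)+b^2[h,h+\delta)$. Treat negative $h$ symmetrically.

The value $\mu_P(0)$ lies in at most one cell, so the resulting set is honest for all large $n$. By the second-moment bound in Theorem 1, its part beyond distance $J_0\delta b^2$ from $\mu_0(0)$ has expected length at most $Cb^2/(J_0\delta)$, where $C$ does not depend on $J_0$ or $\delta$. Write $d_{\alpha'}$ for $d$ at level $\alpha'$. Monotonicity of $d_{\alpha'}$ and (S.10) give

$$
\limsup_n\frac{\ell(P_0)}{b^2}\le2\delta+\int\Phi\{-d_{\alpha'}(h)\}\,dh+2J_0\delta\varepsilon+\frac{C}{J_0\delta}.
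$$

The integral is finite by Step 2 and Theorem 1. Let $\varepsilon\to0$, $J_0\to\infty$, $\delta\to0$, and $\alpha'\uparrow\alpha$, in this order. Continuity of $d$ in $\alpha$ and dominated convergence complete the proof. ∎

### S4. Proof of Corollary 2

Integration in polar coordinates gives

$$
f_0\int D_h=\frac{2\gamma_\pm|h|^{1+p/2}}{p+2},\qquad f_0\int D_h^2=\frac{8\gamma_\pm|h|^{2+p/2}}{(p+2)(p+4)},
$$

where the sign is that of $h$. If $p<4(k-1)$, then $\Phi\{-d(h)\}=P\{W+z_\alpha\ge v_h(|h|)\}$. If $p>4(k-1)$, then $W\ge d(h)$ exactly when some $(\lambda,t)$ feasible for $H_h(0)$ satisfies $e^{-\lambda}\Phi(W-t)\ge\alpha$. Hence, $\Phi\{-d(h)\}=P\{\tau^{1/k}\Gamma(W)\ge H_h(0)\}$. Integrating over $h$ yields (2.7) and (2.8). ∎
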